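\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{An $m^{1+o(1)}\sqrt n$ time randomized algorithm for the maximum-weight limited-capacity many-to-many matching in general graphs with non-positive real weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and positive integer capacities $Cap(v)$. A \textit{limited-capacity many-to-many matching} (LCMM) is a set of edges in which every vertex $v$ has degree between $1$ and $Cap(v)$. Rajabi-Alni and Minaei-Bidgoli compute a maximum weight LCMM in $O(n^3)$ time when $G$ is bipartite and the weights are non-positive reals. For the same weights and an arbitrary graph, we give a randomized algorithm that is correct with high probability and takes $m^{1+o(1)}\sqrt n$ expected time, with unit-cost arithmetic on reals. The same expected time suffices for a maximum weight matching in a general graph with arbitrary real weights, where the previous bound was $O(mn+n^2\log n)$. We reduce both problems to $O(\sqrt n\log n)$ minimum cost flow problems with real costs and small integer demands, and solve each of these in almost-linear expected time.
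\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertex. Each edge $e$ has a real weight $W(e)$, and the weight of a set of edges is the sum of their weights. A \textit{matching} is a set of disjoint edges. Given capacities $Cap:V\to\mathbb Z_{>0}$, a \textit{limited-capacity many-to-many matching} (LCMM) is a set of edges with $1\le deg(v)\le Cap(v)$ for all $v\in V$. With non-positive weights, a maximum weight LCMM is a cheapest way to give every object a partner without overloading any object. The graph is bipartite when the objects are of two kinds, such as sensors and base stations. It need not be bipartite when they are peers, such as servers that back each other up.

For real weights, a maximum weight matching can be found in $O(mn+n^2\log n)$ time. This is due to Fredman and Tarjan \cite{FT} for bipartite graphs, and to Gabow \cite{Gabow18}, who implements Edmonds' algorithm \cite{Edmonds}, for general graphs. We know of no published bound that is polynomially smaller. The LCMM problem is a degree constrained subgraph problem, so it is solvable in polynomial time in any graph \cite{Gabow83}. For bipartite graphs with non-positive real weights, Rajabi-Alni and Minaei-Bidgoli \cite{RM} give an $O(n^3)$ time algorithm.

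Faster methods require small integer weights. If the weights are integers of magnitude at most $W'$, scaling solves general matching in $O(m\sqrt n\log(nW'))$ time \cite{GT,DPS}. Minimum cost flow with polynomially bounded integer data takes almost-linear time \cite{CKLPPS,Dual}, and even near-linear time \cite{Wice}. For unweighted general matching, the bounds $n^{2+o(1)}$ \cite{LLZ} and $m^{1+o(1)}$ \cite{OAI} were recently announced. With real weights, the $O(mn)$ bound has been broken for shortest paths \cite{Fineman,HLLZ}, which is the special case of matching where only the dual solution is sought.

In this paper, we compute a maximum weight LCMM in an arbitrary graph with non-positive real weights in $m^{1+o(1)}\sqrt n$ expected time, with polynomially small error probability (Theorem \ref{main}). This removes the bipartiteness assumption of \cite{RM} and lowers its running time at every density, to $n^{3/2+o(1)}$ on sparse graphs. The core is an always-correct algorithm for maximum weight matching in general graphs with arbitrary real weights, with the same expected time (Theorem \ref{matching}). Thus the scaling bound holds without its dependence on the weights, up to a factor $m^{o(1)}$. We do not improve the scaling bound for small integer weights. On bipartite graphs one flow computation suffices, and the expected time is $m^{1+o(1)}$.

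The closest earlier method is that of Chandrasekaran, V\'egh and Vempala \cite{CVV}. They perturb the weights and solve $O(n\log n)$ linear programs, shrinking all odd cycles after each one. We keep this outline. However, our programs are flow problems, and they charge a small penalty for the growth of each dual variable. The penalty leaves only $O(\sqrt n)$ free vertices after $O(\sqrt n\log n)$ rounds. These are then matched one at a time, as in Hopcroft and Karp \cite{HK}.

Our flow routine builds on the dual interior point method and the tree cut sparsifier of van den Brand et al.\ \cite{Dual}. It deletes arcs as in Tardos \cite{Tardos} and rebuilds in levels as in \cite{CKLPPS}. The labeling of expanders in Lemma \ref{halve} is in the spirit of algorithms for unique games \cite{Trevisan}. The added ingredient is a way to cross a scale of costs in amortized time close to the number of arcs that matter at that scale.

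We begin with the known results that we use. The flow routine comes next, and the matching algorithm last.

\section{Preliminaries}

Weights and costs are only added, subtracted, halved and compared, each at unit cost. Auxiliary quantities, such as probabilities, also use unit-cost arithmetic. We write $t_+=\max(t,0)$. We use the following results.

\begin{enumerate}
\item[(R1)] A minimum cost flow problem with $k$ arcs and integer data bounded by $m^{O(1)}$ can be solved in expected time $k\log^{O(1)}m$. The solution includes integral optimal potentials \cite[Theorem 2.1]{Wice}.

\item[(R2)] The vertices of a multigraph with $k$ edges can be partitioned into clusters of conductance at least $\psi$, with $O(\psi k\log^3k)$ edges between clusters. Degrees are measured in the whole graph. The algorithm takes $O(k\psi^{-1}\log^4k)$ time and succeeds with high probability \cite{SW}.

\item[(R3)] Consider a graph with at most $m$ edges and integer capacities in $[1,m^{O(1)}]$, under edge insertions and deletions. For some $\alpha=m^{o(1)}$, a deterministic algorithm with preprocessing time $\alpha m$ and amortized update time $\alpha$ explicitly maintains the following \cite[Theorem 4.4, Lemma 4.5 and Remark 4.6]{Dual}. (We restart it after every $m$ updates.)
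\begin{itemize}
\item A tree $T$ that contains the vertices of the graph, with capacities $u\ge0$ and at most $\alpha$ edges on any path. For any two disjoint sets of graph vertices, the minimum cut between them in $T$ is between $1$ and $\alpha$ times that in the graph. We write $\partial f$ for the set of graph edges whose ends are separated by the tree edge $f$.
\item A layered acyclic digraph with $O(\log^{1/6}m\log\log m)$ layers and polylogarithmic in-degree. It has a sink for each graph edge and a vertex for each tree edge $f$. The edges reachable from $f$ include $\partial f$ and have total capacity at most $\alpha u(f)$.
\end{itemize}

\item[(R4)] (Gallai--Edmonds, see \cite{Schrijver}.) Let $D$ be the set of vertices missed by some maximum cardinality matching, $A$ the set of their other neighbors, and $C$ the rest. The components induced by $D$ are factor-critical. Every maximum matching is perfect on $C$, is near-perfect on each of these components, and matches $A$ to distinct components. Given a maximum matching, the partition can be found in near-linear time.

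\item[(R5)] Consider maximum weight perfect matching in a graph that has a perfect matching. Suppose we have a feasible dual solution with a laminar family of blossoms, and a matching that is near-perfect inside each blossom. Suppose the matched edges and the cycle edges of the blossoms are tight. One search of Edmonds' algorithm enlarges the matching and preserves these conditions in $O(m+n\log n)$ time. A perfect matching satisfying them is optimal \cite{Edmonds,Gabow18}.
\end{enumerate}

We assume $\alpha\ge\log m$. In (R3), $u(f)$ is at least the capacity of $\partial f$. Hence $u$ may be rounded down to integers, at the price of doubling $\alpha$.

\begin{observation}\label{list}
The edges of $\partial f$ of capacity at least $\theta$ can be listed in $m^{o(1)}(1+u(f)/\theta)$ time.
\end{observation}

To see this, let each vertex of the layered digraph keep its out-neighbors in a heap, keyed by the largest capacity that they reach. Every vertex has $m^{o(1)}$ ancestors, so a change of the digraph affects $m^{o(1)}$ keys. A search from $f$ through keys at least $\theta$ visits only ancestors of at most $\alpha u(f)/\theta$ sinks. We test each of these sinks for membership in $\partial f$.

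We store $T$ in standard dynamic trees \cite{ST,HKing}, together with $O(\log m)$ vectors on its vertices. The following operations take $m^{o(1)}$ amortized time: listing a path, reading an entry, adding a constant on one side of a tree edge, and summing over one side. Lazy linear updates also let us clear a vector, or add a multiple of one vector to another, in this time. Since paths are short, the sums for all tree edges can be kept explicitly at $m^{o(1)}$ amortized cost per change of $T$ or of an entry.

\section{The minimum cost flow algorithm with real costs}

We consider uncapacitated minimum cost flow with at most $m$ arcs, real costs $c$, integer supplies and demands bounded by $m^{O(1)}$, and a finite optimum. We take $m$ to be a large power of two.

It suffices to find an optimal flow. Indeed, add to its residual graph a source with zero-cost arcs to all vertices, and solve a second instance that sends one unit to every vertex. The arcs that carry flow lie on shortest paths and reach every vertex. So they give the distances from the source, which are optimal potentials.

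We may also assume that every arc goes from a supply vertex to a demand vertex. Split each $v$ into $v^-$ and $v^+$, replace each arc $(v,v')$ by $(v^-,v'^+)$, and add zero-cost arcs $(v^-,v^+)$. Give the supply of $v$ to $v^-$ and its demand to $v^+$, and increase both by the old total supply.

Let $Q$ be the new total supply. We divide all supplies and demands by $Q$, so the entries of every flow sum to $1$. For the analysis, fix an optimal flow $x^*$ with entries in $\frac1Q\mathbb Z$ and optimal reduced costs $c^*\ge0$. Then $x^*\cdot c^*=0$.

\subsection*{Slacks and centering}

The algorithm deletes arcs. The remaining arcs are \textit{live}, and vectors are restricted to them. A \textit{tension} is a vector $\nabla p$ with $(\nabla p)_{(v,v')}=p(v')-p(v)$. All flows have the same inner product with a given tension. We write $a\equiv b$ if $a-b$ is a tension, so that $c\equiv c^*$. We call $a$ \textit{$\theta$-close} to $b$ if $a\equiv b+\zeta$ with $\|\zeta\|_\infty\le\theta$. Let
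\begin{gather*}
K=2^{\lceil\sqrt{\log m\log\alpha}\,\rceil},\qquad \ell=\lceil\log_Km\rceil,\qquad \Lambda=2(2\alpha)^{\ell+1},\\
\rho=\frac1{\alpha\Lambda\log^2m},\qquad \gamma=\frac{\rho}{\alpha\log m},\qquad \Gamma=Qm^3 .
\end{gather*}
The numbers $K$, $\Lambda$, $1/\rho$ and $1/\gamma$ are $m^{o(1)}$.

We maintain a multiplier $\tau\ge0$, stored through $1/\tau$, and a vector of \textit{slacks} $s>0$. Initially $\tau=0$ and $s$ is the all-ones vector, which is a tension. Put
\[
\varphi(s)=1/s-\ln s,\qquad w_e=-\varphi'(s_e)=1/s_e+1/s_e^2,\qquad \|d\|_w=\sum_ew_e|d_e|.
\]
The analysis uses the potential
\[
\Phi=\sum_{e\text{ live}}\bigl(x^*_es_e+\varphi(s_e)\bigr)+\sum_{e\text{ deleted}}\varphi(2\Gamma).
\]

The algorithm stores an approximation $\bar w_e$ of $w_e$, rounded to a multiple of a fixed $m^{-O(1)}$. It refreshes $\bar w_e$ when it \textit{touches} $e$, by a rule given later. A touched arc with $s_e\ge\Gamma$ is deleted once the current or next change of $s$ has been made. We keep two copies of (R3) on the live arcs, one with capacities $\bar w$ (scaled to integers) and one with unit capacities. Until the proof of Theorem \ref{flow}, we assume that
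\begin{equation}\label{inv}
\Phi\le m^2,\qquad s\text{ is $1$-close to }\tau c,\qquad s_e\le2\Gamma,\qquad \bar w_e=(1\pm O(\gamma))w_e .
\end{equation}
Then $\Phi\ge-m\ln(2\Gamma)$, and both $x^*_es_e$ and $1/s_e$ are less than $m^3$. Hence $1/(2\Gamma)\le w_e\le2m^6$. Also, no arc with $x^*_e>0$ is ever deleted, and a deletion does not increase $\Phi$.

Since $\varphi''\le2(\varphi')^2$, the number $1/w_e$ is a $2$-Lipschitz function of $s_e$. So if $\|d\|_{\bar w}\le\gamma$, then $s+d>0$ and
\begin{equation}\label{taylor}
\Phi(s+d)\le\Phi(s)+(x^*-w)\cdot d+O(\gamma^2),\qquad \sum_e|\varphi(s_e+d_e)-\varphi(s_e)|\le2\gamma .
\end{equation}

The \textit{imbalance} of a vertex set $S$ is $(x^*-\bar w)\cdot\nabla\mathbf 1_S$. It is additive over vertices and depends only on $\bar w$ and the demands. Suppose that a side $S$ of a tree edge $f$ has imbalance larger than $\rho u(f)/(2\alpha)$ in absolute value. A \textit{correcting step} adds $\pm(\gamma/u(f))\nabla\mathbf 1_S$ to $s$, with the sign opposite to the imbalance. A heap finds such an edge in $m^{o(1)}$ amortized time. To \textit{center} is to take correcting steps while one exists. We call $s$ \textit{centered} if some flow $x$ on the live arcs satisfies $|x_e-w_e|\le\rho w_e$ for all $e$.

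\begin{lemma}\label{center}
A correcting step decreases $\Phi$ by at least $\rho\gamma/(4\alpha)$. If no such step exists, $s$ is centered. If $s$ is centered, every live arc has $\tau c^*_e\le12\Gamma^2$.
\end{lemma}

\begin{proof}
The step $d$ has $\|d\|_{\bar w}\le\gamma$ and $(x^*-\bar w)\cdot d\le-\rho\gamma/(2\alpha)$. The first claim follows from (\ref{inv}) and (\ref{taylor}).

Suppose there is no step. The imbalance of any set $S$ is a signed sum of the imbalances across the edges of a minimum cut of $T$ that separates $S$ from the other graph vertices. So its absolute value is at most $\rho/2$ times the $\bar w$-capacity of the cut of $S$. By the max-flow min-cut theorem, some flow $x$ has $|x-\bar w|\le\rho\bar w/2$. Thus $s$ is centered.

Finally, $\tau x\cdot c^*=(x-x^*)\cdot\tau c\le(x-x^*)\cdot s+2\le3\Gamma$, and $x_e\ge1/(4\Gamma)$.
\end{proof}

\subsection*{Finding the next scale}

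We shall double $\tau$ repeatedly, and we cannot afford to read all costs each time. So we replace $c$ by a close vector with few nonzero entries.

\begin{lemma}\label{halve}
There is $\beta=m^{o(1)}$ with the following property. Let $k\ge2$ be a power of two, and let $a$ be $\theta$-close to $c$ with fewer than $k$ nonzero entries. In $km^{o(1)}$ amortized time we can compute $\theta'$ and a vector $a'$ that is $\theta'$-close to $c$ and has fewer than $k/2$ nonzero entries. With probability at least $1-m^{-5}$ we have $\theta'\le m^2(\theta+\sigma)$. Here $\sigma$ is the $\lceil k/\beta\rceil$-th largest entry of $c^*$ on the live arcs, or $0$ if there is no such entry.
\end{lemma}

\begin{proof}
Temporarily remove the support $A$ of $a$ from the unit-capacity copy of (R3). Root $T$, and let $n_f$ count the ends of arcs of $A$ below the tree edge $f$. Contract every $f$ with $u(f)\ge n_f$. Replace every other $f$ by $u(f)$ parallel arcs of cost $0$, and add $A$ with costs $a$. The resulting multigraph $J$ has $O(\alpha k)$ arcs and can be built from the root paths of the ends of $A$. The \textit{error} of an arc of $J$ under a potential $p$ is $|\mathrm{cost}-\nabla p|$.

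We first show that some potential has error at most $(2m+1)(\theta+\sigma)$ outside a set $B$ of at most $(2\alpha+1)k/\beta$ arcs of $J$. Let $B_0$ consist of the fewer than $k/\beta$ live arcs with $c^*_e>\sigma$. Some potential $q$ satisfies $|a-\nabla q|\le\theta+\sigma$ outside $B_0$. It varies by at most $m(\theta+\sigma)$ on each component of the live graph without $A\cup B_0$. Separate each component from the others by a minimum cut of $T$. These cuts have total capacity at most $2\alpha|B_0|$. Give each remaining piece of $T$ the $q$-value of one of its graph vertices, if it has any.

Now consider each topmost cut edge $f$ that was contracted. Give everything below $f$ the value of its upper end. This affects at most $n_f\le u(f)$ arcs of $A$, and the result is a potential on $J$. We take for $B$ the affected arcs, the arcs of $A\cap B_0$, and the copies of the uncontracted cut edges.

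To compute a good potential, apply (R2) with $1/\psi=m^{o(1)}$, so that at most $k/8$ arcs join different clusters. In a cluster, consider the lazy random walk that ignores directions and stays in place instead of leaving. Its stationary distribution $\pi$ is proportional to the degrees. For some $t=m^{o(1)}$, its $t$-step transition probabilities are at least $\pi/2$. Draw a root $r$ from $\pi$. For each $v$ in the cluster, sample a $t$-step walk from $v$ conditioned to end at $r$, using a table of the probabilities of being at $r$ after $j\le t$ steps. Let $p(v)$ be the signed cost of the reversed walk.

Averaged over $r$, each walk is at most twice as likely as without conditioning. By stationarity, the expected number of arcs with an end whose walk meets $B$ is at most $2t|B|$. Any other arc that lies in a cluster and outside $B$ closes a walk of length at most $2t+1$ that avoids $B$. Its error is the absolute cost of that walk, which is at most $(2t+1)(2m+1)(\theta+\sigma)$. So, with constant probability, at most $k/8+(4t+1)|B|$ arcs have a larger error. This number is less than $k/2$ for a suitable $\beta$.

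Repeat the experiment $O(\log m)$ times. Keep the $p$ whose $(k/2)$-th largest error $\eta$ is smallest, with $\eta=0$ if $J$ has fewer arcs. View $p$ as a potential on $T$. Let $a'=a-\nabla p$ on the arcs of $A$ with error above $\eta$, and on $\partial f$ for each $f$ across which $p$ differs by more than $\eta$. Let $a'=0$ elsewhere. Since $|\partial f|\le u(f)$, fewer than $k/2$ arcs are kept, and Observation \ref{list} lists them. Every omitted entry is at most $\alpha\eta$ in absolute value. Hence $\theta'=\theta+\alpha\eta$ works.
\end{proof}

We keep a chain of pairs $(a^i,\theta_i)$ for $i=L,L-1,\dots$, where $2^L=2m$, $a^L=c$ and $\theta_L=0$. Each pair is computed from the previous one by Lemma \ref{halve}. Thus $a^i$ is $\theta_i$-close to $c$ and has fewer than $2^i$ nonzero entries. Pair $i$ is \textit{valid} if $\tau\theta_i\le\xi_i$, where $\xi_i=m^{-13}(2m^2)^{-i}$.

The algorithm first centers $s$ and then repeats the following \textit{selection}. Discard the first invalid pair, if any, and all pairs after it. Extend the chain until an invalid pair appears or pair $0$ is built. There are three outcomes.
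\begin{itemize}
\item Pair $0$ is valid and $\theta_0=0$. Then $c$ is a tension on the live arcs, which support $x^*$. So every flow on them is optimal. We find one by (R1) and stop.
\item Pair $0$ is valid and $\theta_0>0$. We raise $\tau$ to $2\xi_0/\theta_0$ and leave $s$ unchanged. This adds at most $2m^{-13}$ to the distance in (\ref{inv}) between $s$ and $\tau c$.
\item The chain ends with an invalid pair. We pass the preceding vector $a^i$ to a \textit{phase} of size $k=2^i$, described below. The phase doubles $\tau$ and ends with $s$ centered.
\end{itemize}

\begin{lemma}\label{select}
With high probability, the number of selections, their total time and the total size of all phases are $m^{1+o(1)}$.
\end{lemma}

\begin{proof}
Between two selections $\tau$ at least doubles, and every selection but the first starts with an invalid pair. Let $i-1$ be the first one. The selection takes $2^im^{o(1)}$ time, and its phase has size at most $2^i$.

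Suppose that pair $i-1$ was built at multiplier $\tau_0$. Since pair $i$ is valid, Lemma \ref{halve} gives $\tau\sigma>\xi_i\ge\xi_L$. By Lemma \ref{center}, at least $2^i/\beta$ arcs satisfy both $\tau c^*_e>\xi_L$ and $\tau_0c^*_e\le12\Gamma^2$. Charge $\beta$ to each of them.

For a fixed $i$, the intervals $[\tau_0,\tau]$ have disjoint interiors and $\tau\ge2\tau_0$. Only $O(\log^2m)$ of them meet $[\xi_L/c^*_e,\,12\Gamma^2/c^*_e]$. So the total charge is $O(\beta m\log^3m)$.
\end{proof}

\subsection*{Crossing a scale}

A phase first makes $a^i$ small. Contract the components of the live graph without the support of $a^i$. They are identified by the zero-capacity edges of the unit-capacity tree. Subtract the tension that makes $a^i$ vanish on a spanning forest of the contracted graph. The support does not grow, and each remaining entry is the signed sum of $a^i$ around a cycle. By Lemma \ref{center}, the entries of $\tau a^i$ are now at most $m^{O(1)}$ in absolute value. Round them to multiples of $m^{-13}$ by binary search. This gives a vector $a$ with fewer than $k$ nonzero entries and
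\[
a\equiv\hat c,\qquad\text{where }\hat c=\tau c^*+\zeta\text{ and }\|\zeta\|_\infty\le2m^{-13}.
\]
During the phase a clock runs from $0$ to $1$. While it advances by $\Delta$, the vector $s$ changes by $\Delta a$ plus a tension. At the end we double $\tau$. We want to move along a vector equivalent to $a$ that has small norm.

\begin{lemma}\label{plan}
Let $b$ have support $A$, with polynomially bounded entries in $m^{-13}\mathbb Z$. Let $T$ be the tree for the capacities $\bar w$ with $A$ removed. In $(1+|A|)m^{o(1)}$ expected amortized time we can find a potential $p$ on $T$, with values in $m^{-13}\mathbb Z$, that changes across $O(\alpha|A|)$ tree edges and whose \emph{price}
\[
\sum_{f\in T}u(f)|(\nabla p)_f|+\sum_{e\in A}\bar w_e|b_e-(\nabla p)_e|
\]
lies between $\|b-\nabla p\|_{\bar w}$ and $\alpha\min_q\|b-\nabla q\|_{\bar w}$.
\end{lemma}

\begin{proof}
We minimize the price. Only the subtree spanned by the ends of $A$ matters, and there the problem is dual to a minimum cost circulation, which (R1) solves. The lower bound holds because $u(f)\ge\bar w(\partial f)$.

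For the upper bound, take any $q$. For each threshold, take the minimum cut of $T$ that separates the vertices with $q$ above the threshold from the others and has the smallest upper side. These cuts are nested, so they define an extension of $q$ to $T$. Integrating (R3) over the thresholds bounds the first sum for this extension by $\alpha\sum_{e\notin A}\bar w_e|(\nabla q)_e|$.
\end{proof}

A \textit{stage} with parameter $N$ makes $k$ \textit{advancing steps} and centers after each one. It stops early if the clock reaches $1$ or if it fails. It keeps explicit sparse vectors $b_j$ and implicit vectors $r_j$ for the levels $j=\ell,\dots,0$, with $b_\ell=a$ and
\begin{equation}\label{levels}
b_j+\sum_{i>j}r_i\equiv a .
\end{equation}
Let $N_j=(2\alpha)^{\ell+1-j}N$ and $\Delta=\gamma/(\Lambda N)$. To \textit{build} level $j$, apply Lemma \ref{plan} to $b_j$. If the price exceeds $N_j$, the stage \textit{fails}. Otherwise set $r_j=b_j-\nabla p$ and, if $j>0$, set $b_{j-1}=0$.

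All levels are built, from the top down, before the first advancing step. Before each later one, take the largest $j$ such that at least $K^j$ steps of either kind have been made since level $j$ was built. Discard the levels $j,\dots,0$, except for the vector $b_j$, and build them again. The advancing step adds $\Delta\sum_jr_j$ to $s$ and $\Delta$ to the clock. It is shortened if the clock would pass $1$.

It remains to say which arcs are touched. To \textit{announce} a move of size $\lambda$ on a tree edge $f$, draw $\omega$ uniformly from $\{1,\dots,m^5\}/m^5$ and touch all $e\in\partial f$ with $\lambda\bar w_e\gamma^{-1}\log^2m\ge\omega$. A move on a single arc is announced in the same way. A correcting step announces its move of size $\gamma/u(f)$. A successful build of level $j$ announces the moves $|(\nabla p)_f|$ on the tree edges and $|r_j(e)|$ on the arcs of $A$, each multiplied by $\Delta\min(K^j,k)$.

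The touches of a build with $j\ge1$ are carried out at once. Those of a correcting step or of level $0$ are carried out just after the step. When $e$ is touched, we refresh $\bar w_e$. Also, for each current level $i\ge1$, we add $r_i(e)$ to $b_0(e),\dots,b_{i-1}(e)$ and set $r_i(e)=0$.

This preserves (\ref{levels}). It also preserves $\|r_j\|_{\bar w}\le N_j$ while $r_j$ is in use. So in an advancing step the vector $r=\sum_jr_j$ satisfies
\begin{equation}\label{speed}
r\equiv a,\qquad \|r\|_{\bar w}\le2N_0=\Lambda N .
\end{equation}

\begin{lemma}\label{stage}
A stage with $q$ correcting steps takes $(k+q)m^{o(1)}$ expected amortized time. If it fails, then $s$ is centered and $\|\hat c\|_{\bar w}>N$ at that moment. During the first $m^2$ announcements of the algorithm, the last two conditions of (\ref{inv}) hold with high probability.
\end{lemma}

\begin{proof}
Each $r_j$ is stored as a sparse vector plus a tension. The vector $s$ is stored as an explicit vector, plus a tension, plus each $r_j$ times the clock time since its build. A discarded level is folded into the first two terms. With the dynamic trees, reading a slack, touching an arc and making a step each take $m^{o(1)}$ time.

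A correcting step announces moves of total size at most $\gamma$, when weighted by the capacities. A build of level $j$ announces at most $\gamma\min(K^j,k)$. The sum over the stage is $O(\gamma\ell(k+q))$. Hence the expected number of touches is $(k+q)m^{o(1)}$. Since $\mathbb E[1/\omega]=O(\log m)$, Observation \ref{list} gives the same bound for the listing time, plus $m^{o(1)}$ per announcement.

For $j<\ell$, the support of $b_j$ consists of arcs touched since level $j+1$ was last built. So each touch takes part in $O(K)$ builds of level $j$. Level $\ell$ is built at most $1+(k+q)/m$ times. The time bound follows from Lemma \ref{plan}.

Builds take place only when $s$ is centered. By (\ref{levels}), $b_j\equiv\hat c-\sum_{i>j}r_i$. If $\|\hat c\|_{\bar w}\le N$, this vector has norm at most $2N_{j+1}$. The price is then at most $N_j$, and the build does not fail.

Finally, after a touch of $e$, its slack is changed only by moves announced later. A move of size $\lambda$ that affects $e$ touches it with probability at least $\min(1,\lambda\bar w_e\gamma^{-1}\log^2m)-m^{-5}$, whatever happened before. So the probability that moves of total size more than $\gamma/\bar w_e$ all miss $e$ is $\exp(-\Omega(\log^2m))$. The step at which $e$ is next touched adds at most $\gamma/\bar w_e$. By a union bound, every slack stays within $2\gamma/\bar w_e$ of its value at the last touch. Both conditions follow, because $1/w_e$ is $2$-Lipschitz and $1/w_e\le s_e$.
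\end{proof}

A phase consists of \textit{epochs}. Let $N_{\max}=m^{O(1)}$ be an upper bound on $\|\hat c\|_{\bar w}$, which exists by Lemma \ref{center}. An epoch runs stages with $N=N_{\max},N_{\max}/2,\dots$ until one fails or the clock reaches $1$. A single advancing step finishes the phase once $N\le\gamma/\Lambda$. So $N\ge\gamma/(2\Lambda)$ always holds, and an epoch has $O(\log m)$ stages.

\begin{lemma}\label{epoch}
An advancing step increases $\Phi$ by at most $2\rho\gamma$. An epoch that ends in a failure decreases $\Phi$ by $\Omega(k\gamma/(\alpha\Lambda))$.
\end{lemma}

\begin{proof}
At a centered point, every tension $d$ satisfies $|(x^*-w)\cdot d|=|(x-w)\cdot d|\le\rho\|d\|_w$. Apply this to $d=r-\hat c$. Since $x^*\cdot c^*=0$ and $c^*\ge0$,
\[
(x^*-w)\cdot r\le-(1-\rho)\|\tau c^*\|_w+\rho\|r\|_w+m^{-5}.
\]
The first claim follows from (\ref{taylor}) and (\ref{speed}).

Now let an epoch lead from $s$ to a failure at $s'$, with $q_1=O(k\log m)$ advancing steps and $q_2$ correcting steps. Let $g$ be the decrease of $\Phi$. By the first claim and Lemma \ref{center},
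\begin{equation}\label{g1}
g\ge q_2\rho\gamma/(4\alpha)-2\rho\gamma q_1 .
\end{equation}
The first stage cannot fail. So if $N$ is the failing parameter, the previous stage was completed, and the clock advanced in the epoch by some $t\ge k\gamma/(2\Lambda N)$. Let $x$ be a flow showing that $s'$ is centered. Lemma \ref{stage} gives $(x-x^*)\cdot\hat c\ge N/2$. The arcs deleted in the epoch contribute non-negatively to $g$, and $s'-s\equiv t\hat c$ on the others. Thus
\[
g\ge t\,(x-x^*)\cdot\hat c+\sum_{e\text{ live}}\bigl[x_e(s_e-s'_e)+\varphi(s_e)-\varphi(s'_e)\bigr].
\]
Put $d_e=|\varphi(s_e)-\varphi(s'_e)|$ and $w'_e=-\varphi'(s'_e)$. By convexity, $w'_e(s_e-s'_e)\ge d_e$ if $s_e\ge s'_e$, and $w'_e(s'_e-s_e)\le d_e$ otherwise. In both cases the bracket is at least $-\rho d_e$. By (\ref{taylor}),
\begin{equation}\label{g2}
g\ge k\gamma/(4\Lambda)-2\rho\gamma(q_1+q_2).
\end{equation}
Adding $8\alpha$ times (\ref{g1}) to (\ref{g2}) gives
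\[
(8\alpha+1)g\ge k\gamma/(4\Lambda)-O(\alpha\rho\gamma k\log m)\ge k\gamma/(8\Lambda).\qedhere
\]
\end{proof}

\begin{theorem}\label{flow}
Consider an uncapacitated minimum cost flow problem with $m$ arcs, real costs, integer supplies and demands bounded by $m^{O(1)}$, and a finite optimum. An integral optimal flow and optimal potentials can be found in $m^{1+o(1)}$ expected time.
\end{theorem}

\begin{proof}
Consider the run up to the first violation of (\ref{inv}), if there is one. By Lemma \ref{select}, the last epochs of all phases contain $m^{1+o(1)}$ advancing steps, so they raise $\Phi$ by $m^{1+o(1)}$. Also, $\Phi$ starts at no more than $m+1$ and stays above $-m\ln(2\Gamma)$. By Lemma \ref{epoch}, the sum of $k$ over all epochs is therefore $m^{1+o(1)}$. So is the number of advancing steps and, by Lemma \ref{center}, the number of correcting steps. By Lemma \ref{stage}, whose accounting also covers the initial centering, the expected time is $m^{1+o(1)}$.

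It follows that $\Phi\le m^{1+o(1)}$ throughout. Each selection, with its phase, adds at most $2m^{-13}$ to the distance between $s$ and $\tau c$. (Inside a phase, the multiplier in (\ref{inv}) is understood to be $\tau$ times one plus the clock.) So the first two conditions of (\ref{inv}) are never the first to fail. Lemma \ref{stage} covers the other two.

Hence, with constant probability, the algorithm finds an optimal flow and optimal potentials within $m^{1+o(1)}$ time. We check feasibility and complementary slackness in linear time. We restart if the check fails or the time runs out.
\end{proof}

\section{The maximum weight LCMM algorithm on general graphs}

We first construct a graph $G'$ in which a maximum weight matching gives a maximum weight LCMM of $G$. Then we compute that matching.

Let the weights of $G$ be non-positive, and assume that $Cap(v)$ is at most the degree of $v$ in $G$. Let $B=1+2\sum_e|W(e)|$. Fix a constant $a>0$, and let $d=\lceil2(a+4)\ln n\rceil$. The graph $G'$ contains $V$ and, for each $v\in V$, another $Cap(v)-1$ vertices called the \textit{slots} of $v$. For each edge $e=uv$ of $G$, it has the following edges, all labeled $e$:
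\begin{itemize}
\item the edge $uv$, of weight $2B+W(e)$;
\item edges from $u$ to $d$ independently and uniformly chosen slots of $v$, if $v$ has slots, and likewise from $v$ to slots of $u$, each of weight $B+W(e)$.
\end{itemize}
Thus $G'$ has $O(m\log n)$ edges. Its matchings have at most $n$ edges, since every edge meets $V$.

\begin{lemma}\label{slots}
Let $M$ be a maximum weight matching of $G'$. If $M$ covers $V$, its labels form an LCMM of $G$. If $G$ has an LCMM, then with probability at least $1-n^{-a}$ the matching $M$ covers $V$ and its labels form a maximum weight LCMM.
\end{lemma}

\begin{proof}
Each edge of $M$ whose label contains $v$ uses $v$ or one of its slots. This proves the first claim.

Fix an inclusion-minimal maximum weight LCMM $L^*$. The weights are non-positive, so each of its edges has an end of degree one. Thus $L^*$ is a union of disjoint stars. In each star, match the center $v$ to one leaf. At most $c=Cap(v)-1$ leaves remain. By Hall's theorem, the probability that they cannot be matched to slots of $v$ is at most
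\[
\sum_{j=2}^{c}\binom cj\binom c{j-1}\Bigl(\frac{j-1}c\Bigr)^{dj}\le\sum_{j=2}^c\bigl(c^2e^{-d/2}\bigr)^{\min(j,\,c-j+1)}\le n^{-a-1}.
\]
So with probability at least $1-n^{-a}$, some matching covers $V$ and has weight $nB+W(L^*)$. A label occurs at most twice in a matching, so the choice of $B$ then forces $M$ to cover $V$. Its labels, counted with multiplicity, weigh at least $W(L^*)$. Dropping repetitions does not decrease this weight.
\end{proof}

From now on $G'$ may be any graph with $m'$ edges, no isolated vertex and real weights $W$. Let $\nu$ be the largest number of edges in a matching of $G'$.

\subsection*{Labels, blossoms and the equality graph}

Attach to each vertex $v$ a \textit{half-edge} $\{v\}$ of weight $0$, and allow matchings to contain half-edges. We now seek a maximum weight matching that covers all vertices.

We break ties as in \cite{CVV}. Number the edges and half-edges $e_1,\dots,e_{\hat m}$, and let $R>4\hat m$ be the next power of two. Replace $W(e_i)$ by the pair $(W(e_i),R^i)$, and order pairs lexicographically. This takes $O(m'\log m')$ additions. An optimum for the new weights is optimal for the old ones. Moreover,
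\begin{equation}\label{generic}
\textstyle\sum_i\lambda_iW(e_i)\ne0\quad\text{for every nonzero integer vector $\lambda$ with }\|\lambda\|_\infty\le4\hat m .
\end{equation}
Theorem \ref{flow} and (R5) apply to pairs. Indeed, any bounded run on pairs $(t,t')$ agrees with the run on the reals $t+\iota t'$ for all small enough $\iota>0$.

We keep a laminar family $\mathcal F$ of odd vertex sets, called \textit{blossoms}. Let $\mathcal F^+$ consist of $\mathcal F$ and all singletons. Its maximal members are the \textit{nodes}. The \textit{children} of a blossom are its maximal proper subsets in $\mathcal F^+$. Each vertex has a label $y_v$, and each blossom has a label $z_S>0$. The \textit{slack} of an edge $uv$ is
\[
y_u+y_v+\sum_{S\in\mathcal F:\,u,v\in S}z_S-W(uv),
\]
and the slack of $\{v\}$ is $y_v-W(\{v\})$. An edge or half-edge is \textit{tight} if its slack is zero.

We require that all slacks are non-negative and that the children of each blossom are joined by a stored odd cycle of tight edges. As usual, for $v\in S\in\mathcal F^+$ the cycle edges contain a perfect matching $M_{S,v}$ of $S-v$ that is near-perfect on every blossom inside $S$. Initially $\mathcal F$ is empty and every $y_v$ equals the largest weight.

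The half-edges, and the edges between different nodes, are \textit{external}. The \textit{equality graph} $H$ has the nodes as its vertices and consists of the tight external edges and half-edges.

\begin{lemma}\label{sparse}
Each component of $H$ has at most as many edges, counting half-edges, as nodes.
\end{lemma}

\begin{proof}
Otherwise the component contains an even cycle, or it contains two edge-disjoint parts, each an odd cycle or a half-edge, joined by a possibly trivial path. Put alternating values $\pm1$ on the cycles and $\pm2$ on the path and the half-edges. This gives a nonzero vector $\lambda$ whose sum at every node is zero.

For a node $S$, let $Y_S=\sum_{v\in S}y_v+\sum_{S'\in\mathcal F,\,S'\subseteq S}z_{S'}(|S'|-1)/2$. Then $y_v=Y_S-W(M_{S,v})$ for $v\in S$. Write $S(v)$ for the node that contains $v$. Every $e$ in $H$ satisfies
\[
W(e)+\sum_{v\in e}W(M_{S(v),v})=\sum_{v\in e}Y_{S(v)} .
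\]
Multiply by $\lambda_e$ and sum over $e$. The right side vanishes, which contradicts (\ref{generic}).
\end{proof}

Call a matching of $H$ \textit{best} if it leaves the fewest nodes free. Take two copies of $H$, and replace each half-edge and its copy by one edge between the copies. Each side of a maximum matching of this graph is a best matching. So every matching of $H$ can be changed into a best one without freeing a node, and (R4) holds for best matchings.

No node of $D$ has a half-edge in $H$, since it could be added to a best matching that misses the node. By Lemma \ref{sparse}, each component of $D$ is a single node or an odd cycle. The lemma also lets us find a best matching in linear time, by dynamic programming on trees with one extra edge.

We now define the measure of progress. Let $\varepsilon=1/(3\lceil\sqrt{\nu_0}\,\rceil)$, where $\nu_0\in[\nu/2,\nu]$ is the size of a maximal matching of $G'$. The \textit{allowance} of a node $S$ is
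\[
b_S=\varepsilon\,|\{S'\in\mathcal F^+:S'\subseteq S\}|,\qquad\text{so that}\quad\varepsilon\le b_S\le\tfrac32\varepsilon|S|.
\]
For a random matching of $H$, let $h_S$ be the probability that $S$ is free. Let $\Psi$ be the minimum of
\[
\sum_S(h_S-b_S)_+
\]
over all distributions on matchings of $H$. These distributions occur only in the analysis.

Each round of the algorithm has two steps (see Algorithm \ref{alg}). We shall show that a round multiplies $\Psi$ by at most $1-\varepsilon$.

\subsection*{Step I: changing the labels}

A \textit{shift} $\delta$, indexed by $\mathcal F^+$, adds $P_v=\sum_{S\ni v}\delta_S$ to each $y_v$ and subtracts $2\delta_S$ from each $z_S$. The slack of an edge or half-edge grows by the sum of $\delta_S$ over the sets that contain exactly one of its ends. The dual objective $\sum y_v+\sum z_S(|S|-1)/2$ grows by $\sum\delta_S$. We solve
\begin{equation}\label{lp}
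\begin{aligned}
\text{minimize}\quad&\sum_{S\in\mathcal F^+}\delta_S+\sum_{S\text{ a node}}b_S(-\delta_S)_+\\
\text{subject to}\quad&\mathrm{slack}(e)+\sum_{v\in e}P_v\ge0&&\text{for external }e,\\
&\delta_S\le z_S/2&&\text{for }S\in\mathcal F,\\
&\delta_S\ge0&&\text{if $S$ is not a node.}
\end{aligned}
\end{equation}
The zero shift is feasible. Every feasible shift keeps all slacks and blossom labels non-negative. So the optimum is finite by weak duality.

\begin{lemma}\label{solve}
In $m'^{1+o(1)}$ expected time we can find an optimal solution of (\ref{lp}) with the following property: if $\delta_{S'}>0$, then $\delta_S=z_S/2$ for every blossom $S\supsetneq S'$.
\end{lemma}

\begin{proof}
Use as variables the sums $\sum_{S'\supseteq S}\delta_{S'}$ for $S\in\mathcal F^+$. For each node $S$, add a variable that is at least $0$ and at least $-\delta_S$. There are $O(m')$ constraints, each with at most two variables and coefficients $\pm1$.

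We apply the standard doubling \cite{HMNT}. Write each variable as $X=(X^+-X^-)/2$. For signs $\sigma,\sigma'$, replace $\sigma X+\sigma'Y\le t$ by $X^\sigma-Y^{-\sigma'}\le t$ and $Y^{\sigma'}-X^{-\sigma}\le t$. Replace $\sigma X\le t$ by $X^\sigma-X^{-\sigma}\le2t$. The new constraints imply the old ones, and $X^\pm=\pm X$ gives the converse. After multiplication by $2/\varepsilon$, the objective has polynomially bounded integer coefficients. So this is the dual of a flow problem covered by Theorem \ref{flow}.

To obtain the property, visit the blossoms $S$ in preorder. While $\delta_S<z_S/2$ and some $S'\subsetneq S$ has $\delta_{S'}>0$, transfer as much as possible from $\delta_{S'}$ to $\delta_S$. No $P_v$ decreases, and the objective does not increase. Each transfer finishes $S$ or makes $\delta_{S'}$ zero. This happens at most twice per set, so the process takes $O(m'\log m')$ time.
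\end{proof}

We apply this shift and \textit{expand} the blossoms whose label has become zero, that is, we remove them from $\mathcal F$. An expanded blossom has $\delta_S=z_S/2>0$, so all blossoms containing it are expanded too. In a surviving blossom, all proper subsets have shift zero, so its cycle stays tight. We \textit{mark} the new nodes that lie in an expanded blossom. Every unmarked node is also an old node.

Let $x\ge0$ be optimal multipliers for the constraints of the external edges and half-edges in (\ref{lp}). They are positive only on edges that are now tight. Let $x_S$ be their sum over the edges with an end in $S$. Each $\delta_S$ minimizes $(1-x_S)\delta+b_S(-\delta)_+$ over its allowed interval, where the second term is present only for old nodes. This gives the following.

\begin{observation}\label{cs}
If $\delta_S>0$, then $x_S\ge1$. If $S$ is a new node, then $x_S\le1$. If $S$ is an old node, then $x_S\ge1-b_S$, with equality when $\delta_S<0$.
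\end{observation}

Let $b^\circ_S=0$ for marked nodes and $b^\circ_S=b_S$ for unmarked nodes.

\begin{lemma}\label{transport}
After Step I, some random matching of the new equality graph satisfies $\sum_S(h'_S-b^\circ_S)_+\le\Psi$. Here $h'_S$ is the probability that $S$ is free, and $\Psi$ is the value before the step.
\end{lemma}

\begin{proof}
Divide the old nodes into $U$, $Z$ and $L$ according to whether $\delta_S$ is negative, zero or positive. By Lemma \ref{solve}, $P_v$ has the same sign as the shift of the old node containing $v$. Two facts follow for old external edges and half-edges. One that was tight and meets $U$ joins $U$ to $L$. One that is now tight and meets $L$ also joins $U$ to $L$.

Let $\bar x$ be the restriction of $x$ to the edges that meet $L$. By Observation \ref{cs}, $\bar x_S\ge1$ whenever $\delta_S>0$, and $\bar x_S\le1$ for each new node $S$. These constraints are given by two laminar families of edge sets, one on the side of $U$ and one on the side of $L$. So their matrix is totally unimodular \cite{Schrijver}. Hence $\bar x$ is the mean of a random edge set $X$ that satisfies the same constraints. Call a set \textit{hit} if it contains an end of an edge of $X$.

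Let $S$ be an expanded blossom. It has $j_S\ge1$ hit children. A child that is not hit contains no set with positive shift. So it is a new node, and cycle edges between such children are still tight. These children form $j_S$ paths, possibly empty, on the cycle of $S$. The cycle is odd, so not all of these paths have an odd number of children. Matching along the paths therefore leaves at most $j_S-1$ of them free. Inside one old node of $L$, the numbers $j_S-1$ sum to the number of hit new nodes minus one. Thus $X$ and these cycle edges leave at most $|X|-|L|$ new nodes free inside $L$.

Let $M$ be a random matching of the old equality graph that attains $\Psi$, with probabilities $h$. Add to our matching the edges and half-edges of $M$ that lie within $Z$. They are still tight. Let $q$ be the expected number of edges of $M$ between $Z$ and $L$. Since $M$ matches nodes of $U$ only to $L$,
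\[
|U|-h(U)+q\le|L|.
\]
A node $S\in U$ is now free with probability $1-\bar x_S\ge1-x_S=b_S$. So the nodes of $U$ contribute exactly $|U|-\mathbb E|X|-b(U)$ to the sum in the lemma. The nodes inside $L$ contribute at most $\mathbb E|X|-|L|$. Those of $Z$ contribute at most $q+\sum_{S\in Z}(h_S-b_S)_+$. The total is at most
\[
h(U)-b(U)+\sum_{S\in Z}(h_S-b_S)_+\le\Psi.\qedhere
\]
\end{proof}

\subsection*{Step II: shrinking odd cycles}

Compute the partition $D,A,C$ of the new equality graph. If $D$ is empty, then $\Psi=0$ and the step does nothing. Otherwise turn every odd-cycle component of $D$ into a blossom with label zero, and mark the resulting node.

Let $\eta$ be a quarter of the smallest positive slack or positive blossom label. Apply the shift that is $-\eta$ on the nodes now forming $D$, $\eta$ on the nodes of $A$, and zero elsewhere. All tight external edges at $D$ lead to $A$, so the slacks stay non-negative. All blossom labels are now positive. Tight edges between $A$ and $D$ stay tight, and so do tight edges and half-edges within $C$. By (R4), every best matching from before the step gives a matching of the resulting equality graph.

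\begin{lemma}\label{decay}
A round multiplies $\Psi$ by at most $1-\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that the random matching of Lemma \ref{transport} is always best. For a new blossom $S$, let $h'_S$ and $b^\circ_S$ be the sums of these quantities over its children. By (R4), $h'_S$ is the probability that $S$ is free. The inequality $\sum_S(h'_S-b^\circ_S)_+\le\Psi$ still holds. The new allowances satisfy $b_S\ge b^\circ_S+\varepsilon$ for every marked node.

We construct a second random matching. An unmarked node $S$ of $D$ was a whole component of $D$, so all edges of $x$ at $S$ lead to $A$. By Observation \ref{cs}, the edges of $x$ at these nodes form a fractional matching of the bipartite graph between $D$ and $A$, and $x_S\ge1-b_S$ for each of them. Write this fractional matching as the mean of a random matching. The bipartite graph has a matching that covers $A$. So we can augment until $A$ is covered, without freeing any node. Then add a matching that covers $C$. Let $g_S$ be the probability that $S$ is free in the result. Every unmarked node has $g_S\le b_S=b^\circ_S$.

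Use the second matching with probability $\varepsilon$ and the first one otherwise. Every node satisfies
\[
(1-\varepsilon)h'_S+\varepsilon g_S-b_S\le(1-\varepsilon)(h'_S-b^\circ_S).
\]
For unmarked nodes this follows from $g_S\le b_S=b^\circ_S$. For marked nodes it follows from $g_S\le1$ and $b_S\ge b^\circ_S+\varepsilon$. Take positive parts and sum.
\end{proof}

\begin{algorithm}[ht]
\caption{Maximum weight LCMM$(G,Cap,W)$}\label{alg}
\begin{algorithmic}[1]
\State Construct $G'$, and let $n'$ be its number of vertices
\State Add half-edges, break ties, and initialize $y$ and $\mathcal F=\emptyset$
\For{$\lceil\varepsilon^{-1}\ln n'\rceil$ rounds}
\State Solve (\ref{lp}), apply the shift, and expand the blossoms with label zero \Comment{Step I}
\State Shrink the odd-cycle components of $D$, and apply the shift $\pm\eta$ \Comment{Step II}
\EndFor
\State Complete a best matching of $H$ by Edmonds' searches
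\State \Return the labels of the matched edges if they cover $V$, and ``no LCMM'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{matching}
Let $G'$ be any graph with $m'$ edges, no isolated vertex and real weights, whose matchings have at most $\nu$ edges. A maximum weight matching of $G'$ can be computed in $m'^{1+o(1)}\sqrt\nu$ expected time. The output is always correct.
\end{theorem}

\begin{proof}
We run Lines 2--6 of Algorithm \ref{alg}. There are $O(\sqrt\nu\log m')$ rounds, and each takes $m'^{1+o(1)}$ expected time by Lemma \ref{solve}. Initially $\Psi\le n'$. So after the last round $\Psi\le1$, by Lemma \ref{decay}.

Let $\kappa$ be the number of nodes that a best matching now leaves free. Extend such a matching inside the nodes by the matchings $M_{S,v}$. No node of $D$ has a tight half-edge, so all but $\kappa$ of the vertices in these nodes are covered by edges of $G'$. Hence there are at most $2\nu+\kappa$ such vertices. The value $\Psi$ is attained by a distribution on best matchings, and these leave only nodes of $D$ free. Therefore
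\[
\kappa\le\Psi+\sum_{S\in D}b_S\le1+\tfrac32\varepsilon(2\nu+\kappa).
\]
Since $\varepsilon\le1/3$, we get $\kappa\le2+6\varepsilon\nu=O(\sqrt\nu)$.

Take two copies of $G'$ with the same labels, blossoms and matching. Replace each half-edge and its copy by one edge of twice the weight. This graph has a perfect matching, the conditions of (R5) hold, and $2\kappa$ vertices are free. So $\kappa$ searches give a maximum weight perfect matching in $O(\kappa m'\log m')$ time. Each of its two sides is optimal for $G'$, since otherwise two copies of an optimal matching would weigh more.
\end{proof}

\begin{theorem}\label{main}
Let $G$ be any simple graph with $n$ vertices, $m$ edges, no isolated vertex, positive integer capacities and non-positive real weights, and let $a>0$ be a constant. With unit-cost arithmetic, a randomized algorithm runs in $m^{1+o(1)}\sqrt n$ expected time and, with probability at least $1-n^{-a}$, returns a maximum weight LCMM or correctly reports that there is none. If $G$ is bipartite, $m^{1+o(1)}$ expected time suffices and the answer is always correct.
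\end{theorem}

\begin{proof}
The graph $G'$ has $m'=O(m\log n)$ edges and $\nu\le n$. Remove its isolated slots, and apply Theorem \ref{matching} and Lemma \ref{slots}.

If $G$ is bipartite, direct its edges from one side to the other, with capacity $1$ and cost $-W(e)$. Join a new vertex to the first side, and the second side to the new vertex, by arcs with lower bound $1$ and upper bound $Cap(v)$. The integral circulations correspond to the LCMMs. Test feasibility by (R1), remove the bounds by the standard subdivision of arcs, and apply Theorem \ref{flow}.
\end{proof}

\end{document}
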